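# A Short Proof of the Rank-2 Theorem for Semidefinite Relaxations of Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Madani, Fazelnia and Lavaei showed that a polynomial optimization has an equivalent sparse quadratically-constrained quadratic program (QCQP) whose semidefinite programming (SDP) relaxation, if it has a solution, has one of rank at most 2. Their proof and its simplification by Burer and Ye rely on a treewidth bound for matrix completion. This paper replaces that bound with the two equations $h^2=1$ and $hw=0$, which force $w$ to vanish in a QCQP but leave $w^2$ free in its relaxation. The resulting rank reduction applies to every QCQP and does not change the optimal cost of the relaxation. If the problem is feasible and a lower bound on its cost is given, the same equations yield a formulation with an explicit solution of rank at most 2. For rational input, this solution is computed exactly in polynomial time. Such a lower bound is also necessary.**

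## I. Introduction

Consider a feasible polynomial optimization

$$\min_{\mathbf x\in\mathbb R^q}\ P_0(\mathbf x)\quad\text{s.t.}\quad P_k(\mathbf x)\le 0\quad\text{for } k=1,\dots,l. \tag{1}$$

With the help of auxiliary variables, it can be written in many ways as a QCQP

$$\min_{\mathbf u\in\mathbb R^n}\ \mathbf u^T\mathbf M_0\mathbf u\quad\text{s.t.}\quad \mathbf u^T\mathbf M_k\mathbf u\le y_k\quad\text{for } k=1,\dots,r. \tag{2}$$

Replacing $\mathbf u\mathbf u^T$ by an arbitrary positive semidefinite matrix gives the SDP relaxation

$$\min_{\mathbf X\succeq 0}\ \operatorname{trace}\{\mathbf M_0\mathbf X\}\quad\text{s.t.}\quad \operatorname{trace}\{\mathbf M_k\mathbf X\}\le y_k\quad\text{for } k=1,\dots,r. \tag{3}$$

The main theorem of Madani, Fazelnia and Lavaei [1] states that (2) can be chosen sparse and of polynomial size, in such a way that (3) has a solution of rank at most 2 that can be found in polynomial time. Two conventions are implicit there: the relaxation is assumed to have a solution, and solving an SDP counts as a polynomial-time step. Some proviso is unavoidable, since (1) may be unbounded.

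The objective of this paper is a simpler proof. The theorem is obtained in two forms, each with a sparsity graph of treewidth 1, as in [1]:

i) Under the conventions of [1], it holds for every problem (1) (Theorem 2).

ii) Without those conventions, it holds as soon as a lower bound on the optimal cost of (1) is given, and no SDP has to be solved (Theorem 3). This covers every case in which the conclusion can hold, because any SDP solution supplies such a bound.

Neither form depends on the other.

### A. Related Work

The proof in [1] sparsifies a QCQP until its graph is a star. It then invokes a theorem from [2] that recovers a solution of rank at most the treewidth plus one. The simplest earlier proof that we know of is due to Burer and Ye [3, Section 3]. They diagonalize each quadratic form in its own eigenbasis, which again produces a star, and apply the treewidth bound of Laurent and Varvitsiotis [4, Lemma 3]. For a star, that bound has a short direct proof. Even so, the rank argument has two stages: removing all cross terms, and completing a partial matrix in low rank.

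Neither stage occurs in the rank argument below. Apart from substitution, Theorem 1 uses only that a positive semidefinite matrix is a sum of outer products, and Theorem 3 does not even use that. Sparsity is inherited from the initial formulation and has no role in bounding the rank. The formulations are different from those produced by the three procedures of [1], which are not analyzed further here.

Several ingredients are borrowed:

- The reduction of (1) to a QCQP is classical [5], and writing a product as a difference of squares is the edge elimination of [1].
- Using the columns of a factor of $\mathbf X$ as variables is the idea of Burer and Monteiro [6]. Stacking these columns into one vector is standard in quadratic matrix programming [7]–[9].
- Bordering a matrix by an orthogonal unit vector, which raises its rank by one, appears in [4, Lemma 6].

The step that appears to be new is the use of two equations to switch off extra variables in the QCQP while keeping them available to the relaxation.

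### B. Notations

A *solution* always means an optimal solution. An equality constraint stands for two inequalities. The symbol $\mathbf e_i$ denotes a standard unit vector. The *sparsity graph* of a QCQP has one vertex per scalar variable, and two distinct variables are adjacent if their product occurs in the objective or in a constraint. A *star* is a graph whose edges all share one vertex. Running times count arithmetic operations and square roots, unless bit operations are specified.

## II. Quadratic Formulation

**Definition 1.** *A QCQP is a **quadratic formulation** of an optimization problem if there are cost-preserving maps between the two feasible sets, in both directions, such that mapping a point to the QCQP and back returns that point. Both maps must be computable in polynomial time.*

The two problems then have the same optimal cost, and global solutions are mapped to global solutions.

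**Lemma 1.** *Let $P_0,\dots,P_l$ have degree at most $d$, where $d\ge2$, and contain $s\ge1$ monomials in total. One can construct in polynomial time a quadratic formulation (2) of (1) with $n,r=O(l+qs\log d)$. Its objective is a product $u_0u_{i_0}$ of two distinct variables, each $\mathbf M_k$ has $O(1)$ nonzero entries, and its sparsity graph is a star.*

*Proof.* Evaluate the polynomials one operation at a time, forming powers by repeated squaring. This gives a list $z_1,\dots,z_m$ of length $O(l+qs\log d)$ that begins with $x_1,\dots,x_q$ and contains each $P_k(\mathbf x)$, say as $z_{i_k}$. Every entry $z_t$ with $t>q$ is defined by an instruction

$$z_t=\alpha z_i+\beta z_j+\gamma\qquad\text{or}\qquad z_t=z_iz_j,$$

where $i,j<t$ and $\alpha,\beta,\gamma$ are constants. Take $\mathbf u=(u_0,\dots,u_m)$ and translate each instruction into

$$u_0u_t=u_0(\alpha u_i+\beta u_j+\gamma u_0)\qquad\text{or}\qquad u_0u_t=u_iu_j,$$

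respectively. Minimize $u_0u_{i_0}$ subject to these equations, to $u_0^2=1$, and to $u_0u_{i_k}\le0$ for $k=1,\dots,l$. The feasible points are exactly the vectors $\pm(1,z_1,\dots,z_m)$ arising from feasible points $\mathbf x$ of (1). Their cost is $P_0(\mathbf x)$, and $\mathbf x=u_0(u_1,\dots,u_q)$.

To obtain a star, compute each product as $\frac14(z_i+z_j)^2-\frac14(z_i-z_j)^2$, which takes five instructions. All multiplications are then squarings, so every edge contains $u_0$. □

The last step of the proof is needed only to obtain treewidth 1. It can be skipped if sparse matrices are enough.

## III. Rank-2 Solution Recovery

### A. Two Equations

**Lemma 2.** *Consider a QCQP in two scalars $h,w$ and a vector $\mathbf v$, in which $h$ occurs only in the constraints*

$$h^2=1,\qquad hw=0. \tag{4}$$

*Every feasible point has $w=0$. On the other hand, let $\mathbf b=(w,\mathbf v)$ satisfy the remaining constraints, with $w$ arbitrary. Then*

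$$\mathbf W(\mathbf b)\triangleq\begin{bmatrix}1&\mathbf 0\\ \mathbf 0&\mathbf b\mathbf b^T\end{bmatrix} \tag{5}$$

*is feasible for the SDP relaxation, has the same cost as $\mathbf b$, and has rank at most 2.*

*Proof.* The first claim is immediate from (4). In the relaxation, (4) becomes $W_{hh}=1$ and $W_{hw}=0$, which the positive semidefinite matrix (5) satisfies. The objective and the other constraints involve only the block $\mathbf b\mathbf b^T$, so they take the same values as at $\mathbf b$. □

### B. Recovery from an SDP Solution

Given any QCQP (2), introduce $n$ copies $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^n$ of its variable and consider

$$\min_{h,w,\mathbf v_1,\dots,\mathbf v_n}\ \sum_{j=1}^n\mathbf v_j^T\mathbf M_0\mathbf v_j \tag{6a}$$

$$\text{s.t.}\quad\sum_{j=1}^n\mathbf v_j^T\mathbf M_k\mathbf v_j\le y_k\quad\text{for } k=1,\dots,r \tag{6b}$$

$$\sum_{j=2}^n\|\mathbf v_j\|_2^2\le w^2,\qquad h^2=1,\qquad hw=0. \tag{6c}$$

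This problem has $n^2+2$ variables. Its sparsity graph consists of $n$ disjoint copies of the graph of (2) and the separate edge $\{h,w\}$.

**Theorem 1.** *Problem (6) is a quadratic formulation of (2), and the two SDP relaxations attain the same set of costs. If $\mathbf X=\sum_{j=1}^n\mathbf f_j\mathbf f_j^T$ is a solution of (3), then the relaxation of (6) has the solution*

$$\mathbf W^{\rm opt}=\mathbf W\big(\sqrt{\operatorname{trace}\{\mathbf X\}},\,\mathbf f_1,\dots,\mathbf f_n\big), \tag{7}$$

*whose rank is at most 2.*

*Proof.* The constraints (6c) force $w=0$ and hence $\mathbf v_2=\dots=\mathbf v_n=\mathbf 0$. What remains is (2) in the variable $\mathbf v_1$.

Given a feasible matrix for the relaxation of (6), add up its $n$ diagonal blocks belonging to $\mathbf v_1,\dots,\mathbf v_n$. The sum is feasible for (3) and has the same cost.

Conversely, let $\mathbf X$ be feasible for (3), and write $\mathbf X=\sum_{j=1}^n\mathbf f_j\mathbf f_j^T$. Then

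$$\sum_{j=1}^n\mathbf f_j^T\mathbf M_k\mathbf f_j=\operatorname{trace}\{\mathbf M_k\mathbf X\}\quad\text{for } k=0,\dots,r,\qquad \sum_{j=2}^n\|\mathbf f_j\|_2^2\le\operatorname{trace}\{\mathbf X\}.$$

By Lemma 2, the matrix (7) is feasible, has the cost of $\mathbf X$, and has rank at most 2. The two sets of costs therefore coincide, and (7) is optimal whenever $\mathbf X$ is. □

**Theorem 2.** *For every polynomial optimization (1), one can construct in polynomial time a quadratic formulation whose sparsity graph is a forest and whose SDP relaxation, if it has a solution, has one of rank at most 2. That solution is obtained by solving one SDP of polynomial size and performing polynomially many further operations.*

*Proof.* Apply Theorem 1 to the formulation of Lemma 1. The resulting graph is a disjoint union of stars. If the relaxation of (6) has a solution, then so does (3). Solve (3), take the $\mathbf f_j$ to be the columns of a Cholesky factor of the solution, and form (7). □

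### C. Explicit Solution from a Lower Bound

The next theorem guarantees that a solution exists and dispenses with the SDP solver.

**Theorem 3.** *Let (1) be feasible, and let $L\in\mathbb R$ be a given lower bound on its optimal cost. Then (1) has a quadratic formulation whose sparsity graph is a forest and whose SDP relaxation has a solution of rank at most 2. The formulation and the solution can be computed in polynomial time. If $L$ and the coefficients of (1) are rational, they can be computed exactly in polynomially many bit operations.*

*Proof.* Starting from the formulation (2) of Lemma 1, consider

$$\begin{aligned}\min_{h,w,\mathbf u}\quad&\mathbf u^T\mathbf M_0\mathbf u\\ \text{s.t.}\quad&\mathbf u^T\mathbf M_k\mathbf u\le y_k+w^2\quad\text{for } k=1,\dots,r\\ &\mathbf u^T\mathbf M_0\mathbf u\ge L,\qquad h^2=1,\qquad hw=0.\end{aligned} \tag{8}$$

Every feasible point has $w=0$, which makes the constraint involving $L$ redundant. Thus (8) is a quadratic formulation of (1). Its graph is a star and one separate edge. Set

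$$\hat{\mathbf u}=\mathbf e_0+L\,\mathbf e_{i_0},\qquad \hat w=1+\max_{1\le k\le r}\big|\hat{\mathbf u}^T\mathbf M_k\hat{\mathbf u}-y_k\big|.$$

Then $\hat{\mathbf u}^T\mathbf M_0\hat{\mathbf u}=L$. Since $\hat w^2\ge\hat w$, the pair $(\hat w,\hat{\mathbf u})$ satisfies every constraint not involving $h$. By Lemma 2, the matrix $\mathbf W(\hat w,\hat{\mathbf u})$ is feasible, has cost $L$, and has rank at most 2. It is optimal because the relaxation contains the constraint that the cost be at least $L$.

Each entry of this matrix is obtained from $L$ and the data of (2) by comparisons and an arithmetic expression of bounded size. This gives both bounds on the running time. □

The hypothesis of Theorem 3 is necessary. If the relaxation of *any* quadratic formulation of (1) has a solution, the cost of that solution is a valid $L$. Hence a formulation with a solution of rank at most 2 exists exactly when (1) has a finite optimal cost. On any class of instances, the formulation and solution can be computed in polynomial time exactly when some lower bound can.

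Often a bound is immediate. If the feasible set lies in $[-1,1]^q$, as in binary optimization, take $-L$ to be the sum of the absolute values of the coefficients of $P_0$.

**Corollary 1.** *Under the hypotheses of Theorem 3, problem (1) is equivalent to an SDP with the additional constraint $\operatorname{rank}\{\mathbf W\}=1$ that becomes polynomial-time solvable when this constraint is weakened to $\operatorname{rank}\{\mathbf W\}\le2$. By Theorem 2, the same holds under the conventions of [1].*

*Proof.* With the rank-1 constraint, the relaxation of (8), or of (6), is the QCQP itself. With the weaker constraint, the matrix constructed above is feasible, and it is optimal even among matrices of unrestricted rank. □

### D. Final Remarks

The following example shows that the existence of an SDP solution is a real assumption, also for the construction in [1].

**Example 1.** *Minimize $x_1x_2$ subject to $x_1^2\le1$ and $x_2^2\le1$. This problem has the form (2), and its relaxation has optimal cost $-1$. Edge elimination turns the objective into $z_1^2-z_2^2$, where $z_2$ otherwise occurs only in a linear equation. Increasing the diagonal entry belonging to $z_2$ preserves feasibility and drives the relaxed cost to $-\infty$. The star formulation of Lemma 1 has the same defect. In contrast, Theorem 1 applied directly to the problem keeps the cost $-1$, and so does Theorem 3 with $L=-1$.*

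In [1, Section IV-D], the trade-off between the rank of the SDP solution and the quality of the lower bound is proposed for further study. Theorem 1 shows that the rank alone imposes no such trade-off. At the price of $n^2+2$ variables, one can start from any quadratic formulation, dense or sparse, and reach rank at most 2 with the same bound.

A low rank does not by itself indicate closeness to a solution of (1). The vector $\hat{\mathbf u}$ in Theorem 3 is chosen without regard to the constraints. An approximation guarantee must therefore use further properties of the formulation.

## IV. Conclusions

The rank-2 theorem of [1] follows from a standard quadratic formulation and the equations $h^2=1$, $hw=0$, with no diagonalization or matrix completion. If the relaxation of a QCQP has a solution, one Cholesky factorization turns it into a solution of rank at most 2 for an equivalent QCQP, at the same cost. If a lower bound for a feasible polynomial optimization is given, a sparse formulation and a solution of rank at most 2 can be written down directly.
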